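# The Exact Learning Rate of Local Average Regression in Every Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local average regression predicts with nonnegative weights. For Lipschitz regression functions, its learning rate depends only on the intrinsic dimension $k$ of the inputs. We show that this property is lost as soon as the smoothness $r$ exceeds one. With $s=\min\{r,2\}$, the best rate attainable by local averaging in $\mathbb R^d$ is
$$N^{-2s/(2s+k+(s-1)_+\kappa)},$$
where $\kappa=\kappa(k,d)$ is explicit, is positive exactly when $d\ge k+2$, and increases to $k$ as $d\to\infty$. The rate is exact up to constants, except that a logarithmic loss appears when $d=k+1$ and $r>1$. The lower bound covers all order-preserving and all non-expansive estimates, linear or not, and it holds for a known uniform design on a Lipschitz graph. The upper bound is attained by a divide and conquer estimate that needs neither $k$ nor the design. On every compact input set, this estimate is optimal among all such estimates up to logarithmic factors.

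**KEY WORDS:** Local Average Regression, Divide and Conquer Strategy, Intrinsic Dimension, Order-Preserving Estimate, Minimax Rate

## 1 Introduction

Kernel, nearest neighbor and partitioning estimates, as well as purely random forests, predict by a convex combination of the observed responses. They are all examples of local average regression (LAR) (Stone, 1977; Györfi et al., 2002). Nonnegative weights have practical value. They yield valid conditional distribution functions (Hall et al., 1999), and they keep fitted value iteration stable (Gordon, 1995). They also suit massive data, since an average of LAR estimates computed on separate blocks is again a LAR estimate.

Chang, Lin and Wang (2017) gave sufficient conditions on the weights for the optimal learning rate and used them to analyze divide and conquer LAR. Their results concern smoothness $r\le1$, and they left open how far a variant of LAR can overcome the curse of dimensionality.

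Two lines of work bear on this question. The first concerns dimension. For $r\le1$, nearest neighbor rates are governed by the intrinsic dimension $k$ (Kulkarni and Posner, 1995; Kpotufe, 2011), also after the data are split into blocks (Ryu and Kim, 2022). Bettinger et al. (2026) identify the neighborhood shapes that are optimal for Lipschitz functions. Estimates that are not local averages reach $N^{-2r/(2r+k)}$ for every $r$, up to logarithms, on sets of small Minkowski dimension (Nakada and Imaizumi, 2020).

The second line concerns smoothness. For the uniform design on a cube, kernel and nearest neighbor estimates are optimal up to $r=3/2$ (Györfi et al., 2002; Ayano, 2012). Reweighted kernels and Mondrian forests have second order bias in the interior of a regular design (Hall et al., 1999; Mourtada et al., 2020). These results treat particular estimates. They do not tell whether some LAR can exploit smoothness and low dimension together.

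The first aim of this paper is to settle that question. We determine the minimax rate of the whole LAR family for all $r>0$ and all integers $1\le k\le d$. If $r>1$ and $d\ge k+2$, the rate is polynomially slower than $N^{-2r/(2r+k)}$, and the ambient dimension enters its exponent. The obstruction is shared by every estimate whose prediction cannot decrease when a response increases. It is a statistical relative of the order barriers of Godunov (1959) and Korovkin (1960), but it already acts below order two.

The second aim is to construct an estimate that attains this rate. We start from the qualification step of Chang et al. (2017), which accepts a block that has an input near the query. We instead accept a block whose inputs nearly surround the query. The risk is then controlled by a single geometric quantity, the exposure number, which we bound sharply.

Section 2 states the exact rate. Section 3 gives the estimate and its guarantees. Section 4 contains the proofs, and Section 5 lists what remains open.

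## 2 Local Average Regression and Its Limits

### 2.1 Local Average Regression

Let $D=\{(X_i,Y_i)\}_{i=1}^N$ be drawn independently from a distribution $\rho$ on $\mathcal X\times[-M,M]$, where $\mathcal X\subseteq[0,1]^d$ is compact. Write $\rho_X$ for the marginal law of $X$, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbf E\{Y|X=x\}$. The Euclidean norm is $\|\cdot\|$.

Write $r=r_0+\alpha$ with $r_0$ a nonnegative integer and $0<\alpha\le1$. The class $\mathcal F^{c_0,r}$ consists of the functions on $[0,1]^d$ whose partial derivatives of order at most $r_0$ are bounded by $c_0$, and whose partial derivatives of order $r_0$ are $\alpha$-Hölder with constant $c_0$. Let $\mathcal P(\mathcal X)$ be the set of all $\rho$ as above for which a version of $f_\rho$ lies in $\mathcal F^{c_0,r}$. Throughout,
$$s=\min\{r,2\}.$$

A LAR estimate has the form $\sum_iW_i(x)Y_i$, where the weights are nonnegative, sum to one, and depend only on $x$ and the inputs. We work with a larger class. An estimate $\hat f$ is of *averaging type* if, for fixed $x,X_1,\dots,X_N$, the map $(Y_1,\dots,Y_N)\mapsto\hat f(x)$ is either

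- *order-preserving*, that is, nondecreasing in each $Y_i$, or
- *non-expansive*, that is, 1-Lipschitz for the maximum norm.

Independent randomization is allowed.

**Example 1.** Every LAR estimate is of averaging type, however its weights depend on the inputs. So are the three divide and conquer estimates of Chang et al. (2017).

**Example 2.** Local medians, local trimmed means and medians of block estimates are nonlinear estimates of averaging type.

Define
$$\mathcal R_N(\mathcal X)=\inf_{\hat f\text{ of averaging type}}\ \sup_{\rho\in\mathcal P(\mathcal X)}\mathbf E\{\|\hat f-f_\rho\|_\rho^2\}.$$
For an integer $1\le k\le d$, consider the following dimension condition.

(A) For every $0<\delta\le1$, the set $\mathcal X$ is covered by at most $A\delta^{-k}$ balls of radius $\delta$.

By a *Lipschitz graph* we mean a set $\{(u,\Psi(u)):u\in[0,1]^k\}$, where $\Psi:[0,1]^k\to[0,1]^{d-k}$ has 1-Lipschitz coordinates. We fix $A$ so large that every Lipschitz graph satisfies (A). In particular, (A) is no restriction when $k=d$. Let $\mathcal R_N(k)$ be the supremum of $\mathcal R_N(\mathcal X)$ over all $\mathcal X$ satisfying (A).

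Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $d,k,r,c_0,M,A$. We take $N$ to be sufficiently large.

### 2.2 Optimal Learning Rate of LAR

Put $\kappa=0$ if $k=d$. If $k<d$, write $d-k-1=qk+l$ with integers $q\ge0$ and $0\le l<k$, and put
$$\kappa=k-\frac{2k-l}{2^{q+1}}.\tag{2.1}$$
Then $0\le\kappa<k$, and $\kappa>0$ exactly when $d\ge k+2$. Our main result is the following.

**Theorem 1.** *Let $r>0$ and $1\le k\le d$.*

*(i) If $r\le1$ or $k\ne d-1$, then*
$$\mathcal R_N(k)\asymp N^{-\frac{2s}{2s+k+(s-1)_+\kappa}}.$$

*(ii) If $r>1$ and $k=d-1$, then*
$$c\left(\frac{(\log N)^{1-1/s}}N\right)^{\frac{2s}{2s+k}}\le\mathcal R_N(k)\le C\left(\frac{(\log N)^{1/2}}N\right)^{\frac{2s}{2s+k}}.$$

*The upper bounds are attained by the LAR estimate of Algorithm 1, whose only parameter is $s$. The lower bounds hold even if the estimate knows $\rho_X$, and $X=(U,\Psi(U))$ lies on a Lipschitz graph, depending on $N$, with $U$ uniform on $[0,1]^k$.*

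The two sides of (ii) agree for $r\ge2$. For $1<r<2$ the power of the logarithm is not determined, but the loss is unbounded. This gives a complete answer to the question of when local averaging is optimal.

**Corollary 1.** *If all estimates are allowed in the definition of $\mathcal R_N(k)$, the rate is $N^{-2r/(2r+k)}$. Estimates of averaging type attain this rate if and only if $r\le1$, or $r\le2$ and $k=d$.*

The table lists the exponent of $N^{-1}$ for $r=2$.

| | $d=k+2$ | $d=k+3$ | $d\to\infty$ | all estimates |
|---|---|---|---|---|
| curves, $k=1$ | $8/11$ | $16/23$ | $2/3$ | $4/5$ |
| surfaces, $k=2$ | $8/13$ | $4/7$ | $1/2$ | $2/3$ |

For every $r>1$, the exponent tends to $2/(2+k)$ geometrically in $d/k$. This is the exponent for Lipschitz functions. Thus, in high ambient dimension, additional smoothness is almost useless to local averaging in the worst case. Unlabeled data cannot help, since the design may be known. The loss is also not caused by regions of low density: in our lower bounds, every ball of radius $\delta\le1$ centered on the support has mass of order $\delta^k$.

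## 3 Divide and Conquer LAR with Convex Qualification

### 3.1 The Estimate

For a point $x$ and a finite list $Z=(z_1,\dots,z_n)$ in $[0,1]^d$, define
$$\Delta(x;Z)=\min_{w_i\ge0,\ \sum w_i=1}\left\{\Big\|\sum_iw_i(z_i-x)\Big\|+\sum_iw_i\|z_i-x\|^s\right\},\tag{3.1}$$
with $\Delta(x;\varnothing)=\infty$. This convex program is a variant of the penalized synthetic control problem of Abadie and L'Hour (2021). By Taylor's formula, any minimizer satisfies
$$\Big|\sum_iw_if(z_i)-f(x)\Big|\le C\Delta(x;Z)\qquad\text{for all }f\in\mathcal F^{c_0,r}.\tag{3.2}$$

> **Algorithm 1** (LAR with convex qualification)
>
> **Initialization:** The data $D$, the order $s$ and a query $x$.
>
> **Division:** For each power of two $m\le N$, choose $m$ disjoint blocks of $\lfloor N/m\rfloor$ samples, independently of the data.
>
> **Local processing:** In each block, solve (3.1) for its inputs, taking the minimizer of least norm. The local estimate is $\sum_iw_iY_i$.
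>
> **Qualification:** A block at level $m$ is *active* if its value in (3.1) is at most $m^{-1/2}$. Let $m(x)$ be the largest level at which at least half of the blocks are active. If there is none, set $m(x)=1$ and declare the single block active.
>
> **Synthesization:** Let $\hat f(x)$ be the average of the local estimates of the active blocks at level $m(x)$.

This is a LAR estimate with no bandwidth. The number of blocks serves as the smoothing parameter and is chosen separately for each query.

### 3.2 Learning Rate on an Arbitrary Input Set

Call a finite set $S$ *$\varepsilon$-exposed* if $\Delta(x;S\setminus\{x\})>\varepsilon$ for every $x\in S$. The *exposure number* $\mathcal E(\varepsilon)$ is the largest size of an $\varepsilon$-exposed subset of $\mathcal X$. It is nonincreasing in $\varepsilon$ and at least one. It is finite because exposed sets are separated. Its role resembles that of the star number in classification (Hanneke and Yang, 2015).

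**Theorem 2.** *Let $\mathcal X\subseteq[0,1]^d$ be any nonempty compact set and let $\hat f$ be given by Algorithm 1. For every power of two $m_*\le N$,*
$$\sup_{\rho\in\mathcal P(\mathcal X)}\mathbf E\{\|\hat f-f_\rho\|_\rho^2\}\le C\Big(\frac1{m_*}+\frac1N\sum_{m=1,2,4,\dots,m_*}\mathcal E(m^{-1/2})\Big).\tag{3.3}$$
*Moreover, with $\varepsilon_N^2=\sup_{0<\varepsilon\le1}\min\{\varepsilon^2,\mathcal E(\varepsilon)/N\}$,*
$$\frac{c\,\varepsilon_N^2}{(\log N)^3}\le\mathcal R_N(\mathcal X)\le\sup_{\rho\in\mathcal P(\mathcal X)}\mathbf E\{\|\hat f-f_\rho\|_\rho^2\}\le C\varepsilon_N^2\log N.\tag{3.4}$$
*The constants do not depend on $\mathcal X$.*

So the exposure number characterizes the power of local averaging on every input set, up to logarithms. The next theorem evaluates it.

**Theorem 3.** *Under (A), for $0<\varepsilon\le1$,*
$$\mathcal E(\varepsilon)\le\begin{cases}C\varepsilon^{-(k+(s-1)_+\kappa)/s},& s\le1\text{ or }k\ne d-1,\\[2pt] C\varepsilon^{-k/s}\sqrt{\log(e/\varepsilon)},& s>1\text{ and }k=d-1.\end{cases}$$
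*If $s>1$ and $\mathcal X$ is covered by finitely many images of $[0,1]^k$ under maps of Hölder smoothness $s$, then $\mathcal E(\varepsilon)\le C\varepsilon^{-k/s}$, with $C$ depending also on these maps.*

The last assertion explains why the loss in Theorem 1 is invisible in analyses that assume a fixed smooth manifold.

The proof of Theorem 3 builds on the packing arguments of Dudley (1974) and Bronshteyn and Ivanov (1975). It also uses the idea, familiar from polytope approximation (Arya et al., 2023), that a narrow normal cone forces a wide face. We derive an inequality of this kind at each scale and combine $q+2$ of them.

## 4 Proofs

### 4.1 A Lower Bound for Estimates of Averaging Type

A *dictionary* is a finite family $(g_t)$ of functions on $[0,1]^d$ such that every sum $f_\theta=\sum_t\theta_tg_t$ with $|\theta_t|\le1$ belongs to $\mathcal F^{c_0,r}$ and is bounded by $M/2$. We require that it contain a constant function $c_1>0$, with $c_1$ depending only on $d,r,c_0,M$. For $\varphi$ in its span, let $[\varphi]$ be the least Euclidean norm of a coefficient vector representing $\varphi$.

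**Lemma 1.** *Fix a dictionary, a design $\rho_X$, and numbers $B\ge1$, $0<\varepsilon\le1$, $\beta>0$. Suppose that for every $x$ in a set of $\rho_X$-measure at least $1/8$ there is a function $\varphi_x$ with*
$$[\varphi_x]\le B,\qquad \varphi_x(x)=0,\qquad 0\le\varphi_x\le B\ \text{ on }\operatorname{supp}\rho_X,\qquad\rho_X\{\varphi_x<\varepsilon\}\le\beta.$$
*Then every estimate of averaging type has risk at least $c\min\{\varepsilon^2/B^2,\,1/(N\beta)\}$ for some $\rho\in\mathcal P(\operatorname{supp}\rho_X)$ with marginal $\rho_X$.*

**Proof.** We linearize the estimate by the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let all $\theta_t$ and $\xi_1,\dots,\xi_N$ be independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put $Y_i=f_\theta(X_i)+\sigma\xi_i$ with $\sigma=M/2$. It suffices to bound the risk averaged over $\theta$. The function $\lambda(u)=\pi\tan(\pi u/2)$ satisfies
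$$\mathbf E\lambda(\xi_1)=0,\qquad\mathbf E\lambda(\xi_1)^2=\pi^2,\qquad\mathbf E\{F(\xi_1)\lambda(\xi_1)\}=\mathbf EF'(\xi_1)\quad\text{for smooth }F.$$

Fix $x$ as in the hypothesis, and condition on the inputs and on any randomization. Let $H(Y)$ be the prediction at $x$, truncated to $[-M,M]$. Truncation preserves the averaging type and does not increase the error. Define
$$W_i=\sigma^{-1}\mathbf E\{H(Y)\lambda(\xi_i)\},\qquad\mu(g)=\sum_iW_ig(X_i)-g(x),\qquad\eta^2=\mathbf E\{(H(Y)-f_\theta(x))^2\}.$$
If $H$ is smooth, then $W_i=\mathbf E\,\partial_iH(Y)$, and therefore
$$\mathbf E\{H(Y)\lambda(\theta_t)\}=\sum_iW_ig_t(X_i).$$
Both sides are continuous linear functionals of $H$ in $L^2$ of the law of $Y$. Smooth functions are dense in that space, so the identity holds for every bounded measurable $H$.

The variables $\lambda(\theta_t)/\pi$ and $\lambda(\xi_i)/\pi$ are orthonormal. Bessel's inequality applied to $H(Y)-f_\theta(x)$ gives
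$$\sum_t\mu(g_t)^2+\sigma^2\sum_iW_i^2\le\pi^2\eta^2.\tag{4.1}$$
In particular, $|\mu(1)|\le C\eta$ and $|\mu(\varphi_x)|\le\pi B\eta$.

If $H$ is order-preserving, then $W_i\ge0$, because $(H-H|_{\xi_i=0})\lambda(\xi_i)\ge0$. If $H$ is non-expansive, extend it to $\mathbb R^N$ by truncating its arguments and then mollify it. The mollified functions converge uniformly to $H$ and have gradients of $\ell^1$ norm at most one. Hence $\sum_i|W_i|\le1$. In both cases the negative parts satisfy $\sum_iW_i^-\le|\mu(1)|\le C\eta$.

Let $I=\{i:\varphi_x(X_i)<\varepsilon\}$. Then
$$\varepsilon\sum_{i\notin I}W_i^+\le\sum_iW_i^+\varphi_x(X_i)\le\mu(\varphi_x)+B\sum_iW_i^-\le CB\eta,$$
while (4.1) gives $\sum_{i\in I}W_i\le C\eta\sqrt{|I|}$. Consequently
$$1=\sum_iW_i-\mu(1)\le C\eta\big(B/\varepsilon+\sqrt{|I|}\big).$$
By Markov's inequality, $|I|\le2N\beta$ with probability at least $1/2$ over the inputs. Integrating $\eta^2$ over the inputs and over $x$ proves the lemma. $\square$

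### 4.2 Proof of Theorem 1

**Upper bounds.** These follow from Theorems 2 and 3, which are proved below. In case (i), put $p=(k+(s-1)_+\kappa)/s$. The right side of (3.3) is at most $C(m_*^{-1}+m_*^{p/2}/N)$, and we take $m_*\asymp N^{2/(2+p)}$. In case (ii), take $m_*\asymp(N/\sqrt{\log N})^{2s/(2s+k)}$.

**The dictionary.** Let $h>0$ be small and $\varepsilon=h^s$. We denote the first $k$ coordinates of the query $x$ by $u$, and those of a variable point $x'$ by $u'$.

If $r\ge2$, the dictionary consists of small constant multiples of the monomials of degree at most two in all $d$ variables. We put $\omega_u(u')=\|u'-u\|^2$.

If $r<2$, fix a smooth $\psi\ge0$ supported in $[-1,1]^k$ with $\sum_{a\in\mathbb Z^k}\psi(\cdot-a)=1$. The dictionary consists of small constant multiples of the monomials of degree at most one and of those functions $h^s\psi(u'/h-a)$ that do not vanish on the cube. This is a dictionary because $s=r$ and the supports of the bumps have bounded overlap. We put
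$$\omega_u(u')=h^s\Big(1-\sum_{a:\,\psi(u/h-a)>0}\psi(u'/h-a)\Big).\tag{4.2}$$

In both cases,
$$[\omega_u]\le C,\qquad0\le\omega_u\le C,\qquad\omega_u(u)=0,\qquad\omega_u(u')\ge\varepsilon\ \text{ if }\|u'-u\|_\infty\ge2h.\tag{4.3}$$
Below, $\rho_X$ is the law of $(U,\Psi(U))$, and $\tau(y)$ is the distance from $y$ to the nearest integer.

**Case 1: $r\le1$ or $k=d$.** Take $\Psi=0$ (absent if $k=d$) and $\varphi_x=\omega_u$. Lemma 1 applies with $B=C$ and $\beta=Ch^k$. Choose $h=N^{-1/(2s+k)}$.

**Case 2: $r>1$ and $k\le d-2$.** Define scales by $\ell_0=h$ and $\ell_{j+1}=\sqrt{\varepsilon\ell_j}$, so that
$$\ell_j=h^{1+(s-1)(1-2^{-j})}.$$
Write each $b\in\{1,\dots,d-k-1\}$ as $b=j(b)k+a(b)$ with $j(b)\ge0$ and $1\le a(b)\le k$. Set
$$\Psi_b(u)=\ell_{j(b)}\,\tau\big(u_{a(b)}/\ell_{j(b)}\big),\qquad\Psi_{d-k}(u)=\frac1d\sum_{b=1}^{d-k-1}\frac{\Psi_b(u)^2}{\ell_{j(b)}}.$$
All coordinates are 1-Lipschitz with values in $[0,1]$. We have
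$$\sum_b\frac{(\Psi_b(u')-\Psi_b(u))^2}{\ell_{j(b)}}=d\Psi_{d-k}(u')-\sum_b\frac{2\Psi_b(u)}{\ell_{j(b)}}\Psi_b(u')+d\Psi_{d-k}(u).$$
The right side is an affine function of $x'=(u',\Psi(u'))$ with bounded coefficients. Let $\varphi_x$ be the sum of this affine function and $\omega_u$. Then $[\varphi_x]\le C$, $\varphi_x(x)=0$, and $0\le\varphi_x\le C$ on the graph.

If $x'$ lies on the graph and $\varphi_x(x')<\varepsilon$, then
$$\|u'-u\|_\infty<2\ell_0\qquad\text{and}\qquad|\Psi_b(u')-\Psi_b(u)|<\ell_{j(b)+1}\quad\text{for all }b\le d-k-1.$$
Fix a coordinate $a$. The first condition confines $u_a'$ to an interval of length $4\ell_0$. For $b=jk+a$, the function $\Psi_b$ has slope $\pm1$ in $u_a'$ on consecutive pieces of length $\ell_j/2$. Its condition therefore reduces any interval of length at most $4\ell_j$ to at most nine intervals of length at most $2\ell_{j+1}$.

There are $q+1$ such successive reductions if $a\le l$, and $q$ otherwise. Hence, by (2.1),
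$$\rho_X\{\varphi_x<\varepsilon\}\le C\ell_{q+1}^{\,l}\,\ell_q^{\,k-l}=Ch^{k+(s-1)\kappa}.$$
Lemma 1 with $h=N^{-1/(2s+k+(s-1)\kappa)}$ gives the lower bound in (i).

**Case 3: $r>1$ and $k=d-1$.** Put $L=(s-1)\log(1/h)$ and $w=hL^{1/s}$, so that $w^s=\varepsilon L$. Define
$$t(u)=L\tau(u_1/w),\qquad\Psi(u)=\varepsilon e^{t(u)}.$$
For small $h$, both $\max\Psi$ and the Lipschitz bound $w^{s-1}e^{L/2}$ are at most one. We consider only queries for which the fractional part of $u_1/w$ lies in $[1/8,3/8]$. For small $h$ they have mass at least $1/8$.

For each such query we construct a bounded function $\chi_u$ with
$$[\chi_u]\le C,\qquad\chi_u(u)=0,\qquad\chi_u(u')\le\varepsilon\,(t(u')-t(u))\quad\text{for all }u'.$$

- If $r\ge2$, take $\chi_u(u')=w(u_1'-u_1)-16(u_1'-u_1)^2$. For $|u_1'-u_1|\le w/8$ the inequality holds because $\varepsilon t$ is linear there with slope $w$. Elsewhere $\chi_u(u')\le-w|u_1'-u_1|$, and $\varepsilon t$ is $w$-Lipschitz.
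- If $r<2$, fix a smooth 1-periodic function $G\le\tau$ that equals $\tau$ on $[1/8,3/8]$. Add a small multiple of $w^sG(u_1'/w)$ to the dictionary, and take $\chi_u(u')=w^s(G(u_1'/w)-G(u_1/w))$.

Now set
$$\varphi_x(x')=e^{-t(u)}x_d'-\varepsilon-\chi_u(u')+\omega_u(u').$$
This function is bounded, vanishes at $x$, and has $[\varphi_x]\le C$. On the graph, with $y=t(u')-t(u)$,
$$\varphi_x(x')\ge\varepsilon(e^y-1-y)+\omega_u(u')\ge0.$$
Thus $\varphi_x(x')<\varepsilon$ forces $|y|\le2$ and $\|u'-u\|_\infty<2h$. The function $t$ has slope $\pm L/w$ on pieces of length $w/2\ge h/2$. It follows that
$$\rho_X\{\varphi_x<\varepsilon\}\le Ch^{k-1}w/L=Ch^kL^{-(1-1/s)}.$$
Lemma 1 with $h^{2s+k}=(\log N)^{1-1/s}/N$ gives the lower bound in (ii). $\square$

**Proof of Corollary 1.** Forster and Warmuth (2002) proved the following. If $|Y|\le M$ and $V$ is a finite-dimensional linear space of functions, there is an estimate $\tilde f$ with
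$$\mathbf E\|\tilde f-f_\rho\|_\rho^2\le\inf_{g\in V}\|g-f_\rho\|_\rho^2+2M^2\dim(V)/N.$$
Let $V$ consist of the piecewise polynomials of degree $r_0$ on the grid cubes of side $h$ that meet $\mathcal X$. By (A), the risk is at most $C(h^{2r}+h^{-k}/N)$. For $h=N^{-1/(2r+k)}$ this is $CN^{-2r/(2r+k)}$.

The matching lower bound is classical (Stone, 1982). In our bounded model it also follows from (4.1), which holds for every estimate. Take $\Psi=0$ and the bumps $g_a=ch^r\psi(u'/h-a)$. Each query has a bump with $g_a(x)\ge c2^{-k}h^r$. If $n_a$ inputs lie in its support, (4.1) gives $h^r\le C\eta(1+h^r\sqrt{n_a})$. Since $\mathbf En_a\le CNh^k$, the risk is at least $c\min\{h^{2r},1/(Nh^k)\}$. Comparison with Theorem 1 finishes the proof. $\square$

### 4.3 Proof of Theorem 2

We first use a leave-one-out argument in the manner of Efron (1965). Among any $n+1$ points of $\mathcal X$, consider those whose value of $\Delta$ relative to the other $n$ exceeds $\varepsilon$. They are distinct, since a repeated point has value zero. They form an $\varepsilon$-exposed set, since deleting points from $Z$ cannot decrease $\Delta(x;Z)$. By exchangeability, for an independent query $X\sim\rho_X$,
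$$\mathbf P\{\Delta(X;X_1,\dots,X_n)>\varepsilon\}\le\frac{\mathcal E(\varepsilon)}{n+1}.$$
Say that level $m$ *fails* if more than half of its blocks have value above $m^{-1/2}$. Since $\lfloor N/m\rfloor+1\ge N/m$, Markov's inequality gives
$$\mathbf P\{\text{level }m\text{ fails at }X\}\le2m\,\mathcal E(m^{-1/2})/N.\tag{4.4}$$

Condition on the query and the inputs, which determine all the weights. By (3.2), the bias of $\hat f(x)$ is at most $Cm(x)^{-1/2}$. This also holds in the default case $m(x)=1$, because $\Delta$ is bounded. The active blocks are disjoint, there are at least $m(x)/2$ of them, and each local estimate has variance at most $M^2$. So the variance is at most $2M^2/m(x)$, and the risk is at most $C\,\mathbf E\{1/m(X)\}$.

If $m(x)<m_*$, then level $2m(x)\le m_*$ fails. Therefore
$$\frac1{m(x)}\le\frac1{m_*}+\sum_{m=2,4,\dots,m_*}\frac2m\,I_{\{\text{level }m\text{ fails at }x\}}.$$
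Together with (4.4), this proves (3.3).

We turn to (3.4). Note that $\varepsilon_N^2\ge1/N$. If $2\varepsilon_N>1$, the upper bound is trivial. Otherwise the definition of $\varepsilon_N$ gives $\mathcal E(2\varepsilon_N)\le N\varepsilon_N^2$. The upper bound then follows from (3.3), with $m_*$ the largest power of two not exceeding $(2\varepsilon_N)^{-2}$.

For the lower bound, the minimax theorem applied to (3.1) yields
$$\Delta(x;Z)=\max_{\|v\|\le1}\ \min_{z\in Z}\big\{\|z-x\|^s-\langle v,z-x\rangle\big\}.\tag{4.5}$$
As $\mathcal E\ge1$, it suffices to consider $N^{-1/2}\le\varepsilon\le1$. Let $\rho_X$ be uniform on an $\varepsilon$-exposed set $S$ of size $\mathcal E(\varepsilon)$. We construct bounded functions $\Omega_x$ with
$$\Omega_x(x)=0,\qquad\Omega_x(z)\ge\|z-x\|^s-\varepsilon/2,\qquad[\Omega_x]\le C(\log N)^{3/2}.$$

For $r\ge2$, use the polynomial dictionary and $\Omega_x(z)=\|z-x\|^2$.

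For $r<2$, choose an integer $J\asymp\log N$ with $(2\sqrt d\,2^{-J})^s\le N^{-1/2}/2$. Use the dictionary of Section 4.2 with bumps in all $d$ variables and at all scales $h=2^{-1},\dots,2^{-J}$, each bump divided by $J$. Let $\Omega_x$ be $(4\sqrt d)^s$ times the sum of the functions (4.2) over these scales. It involves $O(J)$ coefficients of size $O(J)$. If $\|z-x\|^s>\varepsilon/2$, then one of the scales satisfies $2\sqrt d\,h\le\|z-x\|<4\sqrt d\,h$, and (4.3) gives $\Omega_x(z)\ge\|z-x\|^s$.

For $x\in S$, let $v$ attain (4.5) with $Z=S\setminus\{x\}$, taking $v=0$ if $Z$ is empty. Then $\varphi_x(z)=\Omega_x(z)-\langle v,z-x\rangle$ vanishes at $x$ and is at least $\varepsilon/2$ on the rest of $S$. Apply Lemma 1 with threshold $\varepsilon/2$ and $\beta=1/\mathcal E(\varepsilon)$, and take the supremum over $\varepsilon$. $\square$

### 4.4 Proof of Theorem 3

Let $S=\{x_1,\dots,x_n\}\subseteq\mathcal X$ be $\varepsilon$-exposed, with $n\ge2$. If $s\le1$, then $\varepsilon<C\|x_i-x_j\|^s$ for $i\ne j$, and (A) gives $n\le C\varepsilon^{-k/s}$. From now on let $1<s\le2$, and put
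$$h=(\varepsilon/2)^{1/s},\qquad R=h^{2-s}\in[h,1].$$

**Step 1: Voronoi cells.** Define
$$G_i(y)=\min_{j\ne i}\{\|x_j-y\|^2-\|x_i-y\|^2\},\qquad K_i=\{y:G_i(y)\ge0,\ \|y-x_i\|\le2R\}.$$
Each $G_i$ is a minimum of affine functions, hence concave. The sets $K_i$ are convex and have disjoint interiors.

Let $v$ attain (4.5) at $x_i$ with $Z=S\setminus\{x_i\}$. Since $t^s\le h^s+h^{s-2}t^2$ for all $t\ge0$, we get $\|x_j-x_i\|^2-R\langle v,x_j-x_i\rangle\ge h^2$ for $j\ne i$. So the point $a_i=x_i+Rv/2$ satisfies
$$G_i(a_i)\ge h^2,\qquad\|a_i-x_i\|\le R.$$
If $y$ is within distance $h/2$ of $(x_i+a_i)/2$, then
$$\|x_j-y\|^2-\|x_i-y\|^2\ge\tfrac12(\|x_j-x_i\|^2+h^2)-h\|x_j-x_i\|\ge0.$$
Thus $K_i$ contains a ball of radius $h/2$. Comparing volumes gives $n\le Ch^{-d}$, which settles the case $k=d$. In Steps 2–6 we assume $k<d$.

**Step 2: the shape of a cell.** Let $b_i$ be a point of $K_i$ farthest from $x_i$, and let $R_i=\|b_i-x_i\|\in[h/2,2R]$. By John's theorem (John, 1948), there are a point $o_i$ and a centered ellipsoid $E_i$ with
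$$o_i+E_i\subseteq K_i\subseteq o_i+dE_i.$$
Define $v_i$ by $x_i+v_i=\frac34b_i+\frac18a_i+\frac18o_i$. Then $R_i/2\le\|v_i\|\le R_i$. By convexity of $K_i$ and concavity of $G_i$, every $v\in v_i+E_i/8$ satisfies
$$x_i+v\in K_i,\qquad G_i(x_i+v)\ge h^2/8,\qquad\|v\|\le15R/8.\tag{4.6}$$

Let the ellipsoid $(E_i/8)\cap v_i^\perp$ have orthonormal axes $e_{ib}$ and semi-axis lengths $w_{ib}$, $b=1,\dots,d-1$. By Step 1,
$$h/(16d)\le w_{ib}\le R_i.\tag{4.7}$$
Put
$$t_{ib}=w_{ib}/R_i,\qquad|y|_i=\Big(\sum_b\langle y,e_{ib}\rangle^2/w_{ib}^2\Big)^{1/2}.$$
The seminorm $|\cdot|_i$ vanishes at $v_i$. We claim that
$$|y-x_i|_i\le48d\qquad\text{for }y\in K_i.\tag{4.8}$$
Indeed, $x_i\in K_i$, so $y-x_i$ and $v_i$ both lie in $K_i-K_i\subseteq2dE_i$. The projection of $y-x_i$ onto $v_i^\perp$ is $y-x_i-\zeta v_i$ with $|\zeta|\le R_i/\|v_i\|\le2$. It therefore lies in $6dE_i$, which is (4.8).

**Step 3: nearby points.** Let $i\ne j$, $\|x_i-x_j\|\le h/8$ and $v\in v_i+E_i/8$. We show that
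$$\langle v,x_i-x_j\rangle>0\qquad\text{and}\qquad h^2|v|_j\le C_1\langle v,x_i-x_j\rangle,\tag{4.9}$$
where $C_1=3136d$.

Put $y=x_i+v$ and
$$g=\|x_j-y\|^2-\|x_i-y\|^2=\|x_i-x_j\|^2+2\langle v,x_i-x_j\rangle.$$
By (4.6), $g\ge h^2/8$, and hence $\langle v,x_i-x_j\rangle\ge g/4>0$. The point of $S$ nearest to $y$ is $x_i$, so $G_j(y)=-g$. Also $\|y-x_j\|\le15R/8+h/8\le2R$.

Let $\zeta=h^2/(16g)\le1/2$ and $y'=(1-\zeta)(x_j+v_j)+\zeta y$. Concavity gives $G_j(y')\ge h^2/16-\zeta g=0$, so $y'\in K_j$. By (4.8),
$$\zeta|y-x_j|_j=|y'-x_j|_j\le48d,$$
that is, $|y-x_j|_j\le768dg/h^2$. By (4.7), $|x_i-x_j|_j\le2d\le16dg/h^2$. Adding these bounds gives $|v|_j\le784dg/h^2$, which proves (4.9).

**Step 4: an inequality at each small scale.** We prove that for $0<\delta\le h/16$,
$$\sum_{i=1}^n\prod_{b=1}^{d-1}\max\{t_{ib},\alpha_{ib}\}\le C\delta^{-k},\qquad\text{where }\alpha_{ib}=\min\Big\{1,\frac{h^2}{\delta w_{ib}}\Big\}.\tag{4.10}$$
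By (A), it suffices to bound by a constant the sum over the points in one ball of radius $\delta$. Any two of them are within distance $h/8$.

Let $\Lambda_i=\{b:\alpha_{ib}\ge t_{ib}\}$. Attach to $x_i$ a face and a set of normal vectors:
$$F_i=\Big\{x_i+\sum_{b\in\Lambda_i}y_be_{ib}:|y_b|\le\frac{\delta\alpha_{ib}}{2dC_1}\Big\},\qquad V_i=\Big\{v_i+\sum_{b\notin\Lambda_i}z_be_{ib}:|z_b|\le\frac{w_{ib}}d\Big\}.$$
Note that $V_i\subseteq v_i+E_i/8$. Take $v\in V_i$, $y\in F_i$ and $y'\in F_j$ with $j\ne i$. Then $\langle v,y-x_i\rangle=0$. Using $\delta\alpha_{jb}\le h^2/w_{jb}$ and (4.9),
$$|\langle v,y'-x_j\rangle|\le\frac{h^2|v|_j}{2C_1}\le\frac12\langle v,x_i-x_j\rangle.$$
Hence $\langle v,y-y'\rangle>0$.

It follows that the sets
$$U_i=\{y+\zeta v:y\in F_i,\ v\in V_i,\ 0<\zeta\le\delta/R_i\}$$
are pairwise disjoint. Indeed, a common point $y+\zeta v=y'+\zeta'v'$ of $U_i$ and $U_j$ would give
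$$\|y-y'\|^2=-\zeta\langle v,y-y'\rangle-\zeta'\langle v',y'-y\rangle<0.$$

All these sets lie in one ball of radius $3\delta$. Each $U_i$ is the orthogonal product of the box $F_i$ and a cone. The cone has height at least $\delta/2$, and its base is a box with sides $2\delta t_{ib}/d$, $b\notin\Lambda_i$. Therefore
$$\operatorname{vol}(U_i)\ge c\,\delta^d\prod_b\max\{t_{ib},\alpha_{ib}\}.$$
Summing these volumes proves (4.10).

**Step 5: an inequality at each large scale.** Partition the indices into the classes
$$I_T=\{i:T/2\le R_i<T\},\qquad T=h,2h,4h,\dots,\quad T\le4R.$$
The cell $K_i$ contains the cone with apex $x_i$ and base $x_i+v_i+((E_i/8)\cap v_i^\perp)$. So $\operatorname{vol}(K_i)\ge cT^d\prod_bt_{ib}$ for $i\in I_T$. These cells lie in the $T$-neighborhood of $\mathcal X$, whose volume is at most $CT^{d-k}$ by (A). Thus
$$\sum_{i\in I_T}\prod_{b=1}^{d-1}t_{ib}\le CT^{-k}.\tag{4.11}$$

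**Step 6: combining the scales.** Suppose first that $k=d-1$. Multiply (4.11) by $(T/h)^k$ and sum over $T$. Next, apply (4.10) with $\delta=h/16$ and use (4.7). This gives the two bounds
$$\sum_i\prod_b\frac{w_{ib}}h\le Ch^{-k}\log(eR/h),\qquad\sum_i\prod_b\frac h{w_{ib}}\le Ch^{-k}.$$
The Cauchy–Schwarz inequality yields $n\le Ch^{-k}\sqrt{\log(eR/h)}$, as required.

Now suppose that $k\le d-2$. Fix $T$ and let $\theta=h/T\le1$. For $j=0,\dots,q$, put
$$\theta_j=\theta^{2^{-j}},\qquad\delta_j=\frac{h\theta}{16\theta_j}\le\frac h{16},\qquad\phi_j(t)=\max\{t,\min\{1,\theta_j/t\}\}.$$
For $i\in I_T$ we have $h^2/(\delta_jw_{ib})\ge\theta_j/t_{ib}$. So (4.10) gives
$$\sum_{i\in I_T}\prod_b\phi_j(t_{ib})\le C\delta_j^{-k}.\tag{4.12}$$

These scales are chosen so that
$$t\prod_{j=0}^q\phi_j(t)^{2^j}\ge\min\{t,\theta\}\qquad\text{for }0<t\le1.\tag{4.13}$$
If $t\le\theta$, every $\phi_j(t)$ equals one and (4.13) is clear. Otherwise let $a\le q$ be the largest index with $\theta_a<t$. Use $\phi_j(t)\ge t$ for $j<a$, $\phi_a(t)\ge\theta_a/t$, and $\phi_j(t)=1$ for $j>a$. The left side is then at least $t^{2^a}(\theta_a/t)^{2^a}=\theta$.

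By (4.7), $t_{ib}\ge\theta/(16d)$ for $i\in I_T$. Put $Q=2^{q+1}=1+\sum_{j=0}^q2^j$. Multiplying (4.13) over $b$ shows that every $i\in I_T$ satisfies
$$c\,\theta^{(d-1)/Q}\le\Big(\prod_bt_{ib}\Big)^{1/Q}\prod_{j=0}^q\Big(\prod_b\phi_j(t_{ib})\Big)^{2^j/Q}.$$
Sum over $i$, and apply Hölder's inequality together with (4.11) and (4.12). We obtain
$$|I_T|^Q\,\theta^{d-1}\le CT^{-k}\prod_{j=0}^q\delta_j^{-k2^j}\le Ch^{-kQ}\,\theta^{\,k-k(Q-q-2)}.$$
Since $d-1-k=qk+l$, we have
$$d-1-k+k(Q-q-2)=kQ-(2k-l)=Q\kappa.$$
Hence $|I_T|\le Ch^{-k}(T/h)^\kappa$. As $\kappa>0$, the sum over $T$ is geometric, and
$$n\le Ch^{-k}(R/h)^\kappa=Ch^{-k-(s-1)\kappa}.$$
This proves the first assertion.

**Step 7: smooth images.** Let $\Gamma:[0,1]^k\to\mathbb R^d$ have Hölder smoothness $s\in(1,2]$. Taylor's formula and the Lipschitz property give $\Delta(\Gamma(u);\Gamma(Z))\le C\Delta(u;Z)$. So an $\varepsilon$-exposed subset of the image lifts to an $(\varepsilon/C)$-exposed subset of $[0,1]^k$. By Step 1, applied in dimension $k$, it has at most $C\varepsilon^{-k/s}$ points. Subsets of exposed sets are exposed, so summing over the finitely many maps proves the last assertion. $\square$

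## 5 Conclusion

We determined the learning rate of the best local average estimate in terms of the smoothness, the intrinsic dimension and the ambient dimension. Beyond Lipschitz smoothness, the ambient dimension cannot be removed from the rate by any choice of nonnegative weights, or by any order-preserving or non-expansive rule. Divide and conquer LAR with convex qualification attains the limit.

Three questions remain. First, for $k=d-1$ and $1<r<2$, the power of the logarithm in Theorem 1 is only located between $1-1/r$ and $1/2$. Second, Theorem 2 applies to sets of non-integer dimension and to manifolds of smoothness between $1$ and $s$, but we have not computed their exposure numbers. Third, Algorithm 1 is given $s$ and is free to choose its block sizes. It would be useful to know the exact rate when $s$ is unknown or the block size is prescribed.
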